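# Two-Sided Moment Inequalities for the Generalization Error of Lipschitz Stable Algorithms with Heavy-Tailed Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms whose loss is $\beta$-Lipschitz in each of $n$ i.i.d. training points and $L$-Lipschitz in the test point. Fix $p\ge1$ and any distribution with a finite $p$-th moment on a separable metric space. We prove that the largest $L_p$ norm of the generalization error over all such algorithms lies between $c(\Lambda+L\sigma_p)$ and $C(p\Lambda+L\sigma_p)$, where $c,C$ are absolute constants. Here $\sigma_p$ is the largest $L_p$ error of the sample mean of a single 1-Lipschitz function, and $\Lambda$ is $\min\{\beta,L\}$ times the expected Wasserstein error of an empirical measure on $\min\{n,\lceil n\beta^2/L^2\rceil\}$ points. The largest expected error is of order $\Lambda$. For each fixed $p$, this determines, distribution by distribution, how far the stability bounds obtainable from the framework of Li and Liu (2024) can be improved.

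**Keywords:** moment inequality, lower bound, heavy tails, algorithmic stability, Wasserstein distance

## 1. Introduction

The generalization error of an algorithm is a nonlinear function of independent observations. Its analysis usually starts from the bounded difference inequality (McDiarmid, 1998; Bousquet and Elisseeff, 2002). Kontorovich (2014) and Maurer and Pontil (2021) replaced boundedness by Lipschitz continuity on light-tailed metric spaces, and Li and Liu (2024) went on to heavy tails.

Theorem 5 of Li and Liu says the following. If replacing $x_i$ by $x_i'$ changes $f$ by at most $F_i(x_i,x_i')$, then for $p\ge1$,

$$\|f(X)-\mathbb Ef(X)\|_p\le\Big\|\sum_i\epsilon_iF_i(X_i,X_i')\Big\|_p,\tag{1}$$

where $X'$ is an independent copy of $X$ and the $\epsilon_i$ are independent random signs. Their Section 4.2 treats losses that are Lipschitz in the test point, and their Section 4.3 treats Lipschitz stability. Neither application comes with a lower bound.

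For bounded, uniformly stable algorithms, it is known that the bounded difference method is wasteful (Feldman and Vondrák, 2019; Bousquet et al., 2020). The optimal moments in that setting were found recently (Nguyen-Cung and Nguyen, 2026; Dewasurendra, 2026). Those lower bounds use a specially chosen distribution, and extensions to unbounded losses, such as Yuan and Li (2023), put higher moments into the stability term. Uniform convergence over Lipschitz functions does adapt to the distribution (Dudley, 1969; Weed and Bach, 2019), but it makes no use of stability.

We ask for the best bound when the distribution is given and both Lipschitz constants are known. There are three contributions.

1. We prove a lower bound for every distribution with a finite first moment. It matches the upper bound on the expected error up to an absolute constant, with no assumption on dimension or regularity.
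2. We prove a moment inequality whose stability term depends on the data only through an expected Wasserstein distance. It is optimal, up to a constant, for each fixed order.
3. We work out the consequences for weak-exponential and polynomial-moment data.

Section 2 presents the framework and the results, Section 3 treats concrete distributions, and Section 4 concludes. The two theorems are proved in the appendices.

## 2. A General Framework

### 2.1 Notations

Let $\mu$ be a Borel probability measure with a finite first moment on a separable metric space $(\mathcal X,d)$. Let $X_1,X_2,\dots$ be i.i.d. with law $\mu$, and put $X=(X_1,\dots,X_n)$. The letters $c,C$ denote positive absolute constants, and $B(x,t)$ is a closed ball. We write $\mathrm{Lip}$ for the 1-Lipschitz functions and set

$$\langle g,b\rangle=\int g\,db,\qquad \xi_x=\delta_x-\mu,\qquad S_j=\sum_{i\le j}\xi_{X_i}.$$

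The distribution enters our results through

$$W(j)=\frac1j\,\mathbb E\sup_{g\in\mathrm{Lip}}\langle g,S_j\rangle,\qquad \sigma_p=\frac1n\sup_{g\in\mathrm{Lip}}\|\langle g,S_n\rangle\|_p .$$

Thus $W(j)$ is the expected 1-Wasserstein distance from $\mu$ to the empirical measure of $j$ points. It is nonincreasing by Jensen's inequality, and $W(1)=\mathbb Ed(X_1,X_2)$.

**Definition 1** *For $\beta,L>0$, let $\mathcal A(\beta,L)$ consist of all $\ell:\mathcal X^n\times\mathcal X\to\mathbb R$ such that*

$$|\ell(x,z)-\ell(x',z')|\le\beta\sum_i d(x_i,x_i')+Ld(z,z').$$

*The generalization error and its largest mean are*

$$\Delta_\ell=\int\ell(X,z)\,\mu(dz)-\frac1n\sum_i\ell(X,X_i),\qquad G_n(\beta,L)=\sup_{\ell\in\mathcal A(\beta,L)}\mathbb E\Delta_\ell .$$

Here $\ell(x,z)$ is the loss at $z$ after training on $x$. The case $\beta=L$ is Kontorovich's total Lipschitz stability. The function $G_n$ is nondecreasing in each argument and homogeneous of degree one.

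In proving the theorems we may assume that **$\mathcal X$ is finite and $\mu$ has full support**. Indeed, under a finite $p$-th moment there is a finitely valued map $\kappa$ with $\|d(X_1,\kappa(X_1))\|_p\le\varepsilon$. Passing to the law of $\kappa(X_1)$ changes $W(j)$ and $\sigma_p$ by at most $2\varepsilon$, and changes $\Delta_\ell$ by at most $2(n\beta+L)\varepsilon$ in $L_p$. By McShane's extension theorem, all the suprema depend only on the support.

Let $g$ be a random function with finitely many values and $\Xi$ a centered, integrable random signed measure on a finite space. We use Fernique's functional

$$\mathcal R(g,\Xi)=\sup_{\text{couplings}}\mathbb E\langle g,\Xi\rangle=\inf_{\psi}\Big\{\mathbb E\psi(g)+\mathbb E\max_f\big(\langle f,\Xi\rangle-\psi(f)\big)\Big\}.\tag{2}$$

Here $f$ runs over the values of $g$, and $\psi$ over real functions of $f$. The second equality is Kantorovich duality. The first expression shows that $\mathcal R$ is nonnegative and subadditive in $g$.

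### 2.2 Main Results

Two lemmas supply the algorithms behind our lower bounds. Both are stated for finite $\mathcal X$.

**Lemma 2** *We have $G_n(1,1)\ge W(n)/2$.*

**Proof** We use a comparison argument based on submodularity; see Léger and Sylvestre (2025) for the general method. For a signed measure $b$ of mass zero and $\varepsilon>0$, the functional

$$J_b(g)=\langle g,b\rangle-\varepsilon\sum_{z,z'}(g(z)-g(z'))^2$$

has a maximizer $g_b$ on $\mathrm{Lip}$, unique up to constants. Let $b'=b+\delta_x-\delta_y$, and normalize $u=g_{b'}-g_b$ by $u(x)=0$. Submodularity of the quadratic term gives

$$J_b(g_b\vee g_{b'})+J_{b'}(g_b\wedge g_{b'})\ge J_b(g_b)+J_{b'}(g_{b'})+u_+(y).$$

Uniqueness forces $g_b\vee g_{b'}=g_b$, so $u$ is largest at $x$. Exchanging $b$ and $b'$ shows that $u$ is smallest at $y$. Its oscillation is therefore at most $2d(x,y)$.

Now normalize every $g_b$ to vanish at one fixed point, and set $\ell(x,\cdot)=g_b$ for $b=-\sum_i\xi_{x_i}$. Then $\ell/2\in\mathcal A(1,1)$, and $\mathbb E\Delta_\ell\to W(n)$ as $\varepsilon\to0$. ■

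**Lemma 3** *Let $k,m\ge1$ be integers and $N=n+km$. If $g$ takes finitely many values in $\mathrm{Lip}$ and is coupled arbitrarily with $S_m$, then*

$$\mathbb E\langle g,S_m\rangle\le mG_n(1,k)+\mathcal R(g,S_N)/k .$$

**Proof** Fix $\psi$ and put $\Phi(b)=\max_f(\langle f,b\rangle-\psi(f))$. Let $1\le t<k$, and let $\Xi$ be independent of $X_1,\dots,X_{n+1}$. The loss

$$\ell(x,z)=-\mathbb E\,\Phi\Big(\Xi+\sum_{i\le n}\xi_{x_i}+t\xi_z\Big)$$

belongs to $\mathcal A(1,k)$. Computing its mean error gives

$$\mathbb E\Phi(\Xi+S_{n-1}+(t+1)\xi_{X_n})-\mathbb E\Phi(\Xi+S_n+t\xi_{X_{n+1}})\le G_n(1,k).$$

This bounds the cost of deleting one of at least $n$ points of weight one while raising the weight of a further point from $t$ to $t+1$.

Start with $N$ points of weight one. After $m(k-1)$ such moves we have $m$ points of weight $k$ and $n$ of weight one. Jensen's inequality removes the latter, so

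$$\mathbb E\Phi(kS_m)\le\mathbb E\Phi(S_N)+mkG_n(1,k).$$

Finally, use $k\langle g,S_m\rangle\le\psi(g)+\Phi(kS_m)$ and take the infimum in (2). ■

We return to general separable $\mathcal X$. For $n\ge1$ and $\beta,L>0$, put

$$m=\min\Big\{n,\Big\lceil\frac{n\beta^2}{L^2}\Big\rceil\Big\},\qquad \Lambda=\min\{\beta,L\}\,W(m).\tag{3}$$

**Theorem 4** *If $\mu$ has a finite first moment, then*

$$c\Lambda\le G_n(\beta,L)\le C\Lambda .$$

*Moreover, $\sqrt j\,W(j)\le C\sqrt{j'}\,W(j')$ whenever $j\le j'$.*

**Theorem 5** *If $p\ge1$ and $\mu$ has a finite $p$-th moment, then*

$$c(\Lambda+L\sigma_p)\le\sup_{\ell\in\mathcal A(\beta,L)}\|\Delta_\ell\|_p\le C(p\Lambda+L\sigma_p).$$

**Remark 6** Put $T_p=n^{-1}\|\sum_i\epsilon_id(X_i,X_i')\|_p$, which is at least $\sigma_p$ by (1). Since $\Delta_\ell$ is $(2\beta+L/n)$-Lipschitz in each observation, (1) and the usual exchange argument give

$$\|\Delta_\ell\|_p\le\beta W(1)+2n\beta T_p+LT_p .$$

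The middle term is at least $c\beta\sqrt n\,W(1)$. Theorem 5 replaces the first two terms by $p\Lambda$ and the third by $L\sigma_p$. For fixed $p$, no further improvement beyond constants is possible for any distribution.

The lower bound is linear in $\beta$ when $\beta=L$. Hence the bound on the mean in Lemma 2 of the arXiv version of Kontorovich (2014), which is quadratic in $\beta$, cannot hold for small $\beta$.

**Remark 7** The factor $p$ cannot be removed in general. For the discrete metric, $\mathcal A(\beta,L)$ contains all $\beta$-uniformly stable losses with values in $[0,L]$. Their worst $L_p$ error over all distributions has order $\min\{L,p\beta+L\sqrt{p/n}\}$ (Nguyen-Cung and Nguyen, 2026).

Our extremal algorithms depend on $\mu$ and are not claimed to be efficient. Up to constants they can be symmetric and nonnegative. For the term $\Lambda$, average over permutations and add $\beta\sum_id(x_i,o)+Ld(z,o)$ and a constant, where $o$ is a fixed point. For the term $L\sigma_p$, take positive or negative parts.

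**Remark 8** Lemma 3 reduces the lower bound to finding a random Lipschitz function that correlates strongly with $S_m$ but cannot correlate strongly with $S_N$. The obvious candidate puts a cone at each sample point. In high dimension there are too many possible cones for a union bound.

We overcome this with Lemma 15, which covers all small balls fractionally at a low Gaussian cost. Its proof rests on a polynomial decay estimate for the singular values of nonnegative kernels. The covering functions need not be Lipschitz, but an order-preserving projection makes them so without increasing the cost.

## 3. Applications to Concrete Random Variables

### 3.1 Weak-Exponential Random Variables

**Corollary 9** *Suppose $\|d(X_1,X_2)\|_2\le v$ and $\|d(X_1,X_2)\|_{\psi_\alpha}\le b$ for some $\alpha>0$. For $\ell\in\mathcal A(\beta,L)$ and $t\ge1$, with probability at least $1-e^{-t}$,*

$$|\Delta_\ell|\le Ct\Lambda+CLv\sqrt{\frac tn}+C_\alpha Lb\,\frac{\log^{1/\alpha}(n+1)\,t^{\max\{1,1/\alpha\}}}{n}.$$

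**Proof** The moment bounds for sums of Kuchibhotla and Chakrabortty (2022), given as Lemmas 20 and 21 by Li and Liu, bound $LT_t$ by the last two terms. Apply Theorem 5 with $p=t$, then Markov's inequality. ■

### 3.2 Polynomial-Moment Random Variables

**Corollary 10** *Let $\mu$ have a density on $\mathbb R^D$, $D\ge3$, and a finite $p$-th moment, $p\ge2$. For $L/\sqrt n\le\beta\le L$,*

$$\sup_{\ell\in\mathcal A(\beta,L)}\|\Delta_\ell\|_p\asymp\beta^{1-2/D}(L/\sqrt n)^{2/D},$$

*with constants depending only on $\mu$ and $p$.*

**Proof** Here $W(j)\asymp j^{-1/D}$ (Dudley, 1969; Fournier and Guillin, 2015). The Marcinkiewicz–Zygmund inequality gives $\sigma_p=O(n^{-1/2})$, so $L\sigma_p=O(\Lambda)$. Apply Theorem 5. ■

**Remark 11** Take $D=4$, $L=1$ and $\beta=n^{-1/4}$. The bound of Remark 6 diverges. Uniform convergence gives $n^{-1/4}$, as does the optimal uniform stability bound when the support is bounded. The true order is $n^{-3/8}$.

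## 4. Conclusion

For any distribution with the required moment, we determined the worst mean and the worst moment of each fixed order of the generalization error under Lipschitz stability. Stability acts through the reduced sample size in (3), and higher moments of the data enter only through ordinary sample means. The exact growth in $p$ for a given distribution remains open.

## Appendix A. Proof of Theorem 4

### A.1 Comparison Tools

Let $\Pi$ be the $L_2(\mu)$ projection onto the closed convex set $\mathrm{Lip}$. The following properties are standard; compare Crandall and Tartar (1980).

**Lemma 12** *The map $\Pi$ preserves order and means. It is nonexpansive in $L_2(\mu)$ and in $L_\infty$.*

**Proof** Convex projections are nonexpansive in $L_2$. Since $\mathrm{Lip}$ is invariant under adding constants, $\Pi$ preserves means and commutes with adding constants. If $h\le h'$, $g=\Pi h$ and $g'=\Pi h'$, then pointwise

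$$(g\wedge g'-h)^2+(g\vee g'-h')^2\le(g-h)^2+(g'-h')^2 .$$

Uniqueness of the projection gives $g\le g'$. Applying this to $h\le h'+\|h-h'\|_\infty$, for arbitrary $h,h'$, proves the last claim. ■

Let $\Gamma=\sum_x\sqrt{\mu(x)}\,\gamma_x\delta_x$, where the $\gamma_x$ are independent standard Gaussians. The Sudakov–Fernique inequality holds for Gaussian processes with equal, possibly nonzero, means (Chatterjee, 2005). By (2), every $L_2(\mu)$-nonexpansive map $\Theta$ therefore satisfies

$$\mathcal R(\Theta h,\Gamma)\le\mathcal R(h,\Gamma).\tag{4}$$

**Lemma 13** *If $0\le g\le\eta$ and $g$ has Shannon entropy $H(g)$, then*

$$\mathcal R(g,S_N)\le2\sqrt{2N}\,\mathcal R(g,\Gamma)+2\eta H(g).$$

**Proof** Let $\Xi_t$ be a centered Poisson process of intensity $t\mu$. Generate $\Xi_N$ from $N$ independent lists of $\mu$-distributed points, each cut at an independent Poisson(1) length. Given the first points of the uncut lists, its mean is $(1-e^{-1})S_N$. Hence $\mathcal R(g,S_N)\le2\mathcal R(g,\Xi_N)$.

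Fix $\psi$ and set

$$F(b)=\eta\log\sum_f\mathbb P(g=f)\,e^{(\langle f,b\rangle-\psi(f))/\eta}.$$

Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$F(b+\delta_x)-F(b)-\partial_xF(b)\le\partial_x^2F(b).$$

Take $\Gamma$ independent of $\Xi_t$. The derivative of $t\mapsto\mathbb EF(\Xi_t+\sqrt{2(N-t)}\,\Gamma)$ is the expected left side minus right side, averaged over $x\sim\mu$. Therefore $\mathbb EF(\Xi_N)\le\mathbb EF(\sqrt{2N}\,\Gamma)$. The claim now follows from (2) and the inequalities

$$\langle f,b\rangle\le F(b)+\psi(f)-\eta\log\mathbb P(g=f),\qquad F(b)\le\max_f(\langle f,b\rangle-\psi(f)).\quad ■$$

### A.2 A Fractional Cover of Small Balls

Let $\nu$ be a finite measure with full support on $\mathcal X$. Write $|\cdot|_q$ for $L_q(\nu)$ norms, and put $\varphi(t)=t\sqrt{\log(e+1/t)}$. A kernel $u:\Omega\times\mathcal X\to[0,\infty)$, with $\Omega\subset\mathcal X$, defines an operator $Uf(z)=\int u(z,x)f(x)\nu(dx)$. We call $u$ *admissible* if

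$$|U^*1_A|_2\le\varphi(\nu(A))\quad\text{for every nonempty }A\subset\Omega .$$

**Lemma 14** *If $u$ is admissible and $\nu(\Omega)\le1$, then the singular values $s_1\ge s_2\ge\cdots$ of $U$ satisfy $\sum_js_j^{16}\le C\nu(\Omega)$.*

**Proof** Let $|f|_2=1$. Admissibility for $A=\{Uf>t\}$, when this set is nonempty, gives $t^2\le\log(e+1/\nu(A))$. The same holds for $-f$, so $|Uf|_4\le C$. By Hölder's inequality and duality,

$$s_1\le C\nu(\Omega)^{1/4},\qquad |U^*h|_2^2\le C|h|_{4/3}^2\le C|h|_1|h|_2 .\tag{5}$$

Let $f_1,\dots,f_j$ be the first $j$ right singular functions. Clip each $Uf_i$ to $[-j,j]$ and round it to a multiple of $1/j$. By the $L_4$ bound, the $L_2$ error is at most $C/j$. The rounded functions generate a partition of $\Omega$ into $M\le(2j^2+1)^j$ cells. If $Q$ is averaging over these cells, then

$$|QUf_i|_2\ge s_j-C/j\qquad(i\le j).$$

Summing over the cells $A$ and using Jensen's inequality,

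$$\|QU\|_{HS}^2=\sum_A\frac{|U^*1_A|_2^2}{\nu(A)}\le\sum_A\nu(A)\log\Big(e+\frac1{\nu(A)}\Big)\le\log(e+M)\le Cj\log(2j).$$

Now apply (5) to $h_x=Qu(\cdot,x)$. Because $u\ge0$, we have $|h_x|_1=U^*1_\Omega(x)$. Cauchy–Schwarz gives

$$\|U^*QU\|_{HS}^2=\int|U^*h_x|_2^2\,\nu(dx)\le C|U^*1_\Omega|_2\,\|QU\|_{HS}\le C\sqrt{j\log(2j)} .$$

The left side is at least $\sum_{i\le j}|QUf_i|_2^4\ge j(s_j-C/j)_+^4$. Thus $s_j\le C(\log(2j)/j)^{1/8}$, and

$$\sum_js_j^{16}\le s_1^4\sum_js_j^{12}\le C\nu(\Omega).\quad ■$$

**Lemma 15** *There is an absolute constant $\theta\in(0,1/2]$ with the following property. Suppose $\eta>0$ and $\nu(B(y,16\eta))\le\theta$ for all $y\in\Omega$. Put $\Omega^+=\{x:d(x,\Omega)\le\eta\}$. Then there are functions $h_A$ on $\mathcal X$, indexed by the nonempty $A\subset\Omega$, such that*

$$\sum_{A\ni z}h_A\ge1\ \text{ on }B(z,\eta)\quad(z\in\Omega),\qquad\sum_A\varphi(\nu(A))\,|h_A|_2\le\frac{\nu(\Omega^+)}{32}.$$

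**Proof** By finite-dimensional convex duality, the least value of the last sum equals the largest mass $\iint u\,d\nu\,d\nu$ of an admissible kernel supported on $\{d(z,x)\le\eta\}$. Slater's condition holds because small kernels satisfy the norm constraints strictly. Fix such a kernel.

Put $K=UU^*$. Its kernel on $\Omega\times\Omega$ vanishes at distances above $2\eta$, so the kernel $V$ of $K^4$ vanishes above $8\eta$. For $y\in\Omega$, let $K_y$ be the restriction of $K$ to $\Omega\cap B(y,16\eta)$. If $d(z,y)\le8\eta$, every four-step path from $z$ stays in this set, so $V(z,\cdot)$ is also a row of $K_y^4$. Lemma 14, applied to the rows of $u$ in this set, yields

$$\int_{\Omega\cap B(y,8\eta)}|V(z,\cdot)|_2^2\,\nu(dz)\le\operatorname{tr}K_y^8\le C\theta .$$

Integrate over $y\in\Omega$, and apply Cauchy–Schwarz on the support of each row:

$$|K^41_\Omega|_2^2\le\int_\Omega\nu(\Omega\cap B(z,8\eta))\,|V(z,\cdot)|_2^2\,\nu(dz)\le C\theta\,\nu(\Omega).$$

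Since $K$ is positive semidefinite, Jensen's inequality for its spectral measure gives

$$\Big(\frac{|U^*1_\Omega|_2^2}{\nu(\Omega)}\Big)^8\le\frac{|K^41_\Omega|_2^2}{\nu(\Omega)}\le C\theta .$$

The function $U^*1_\Omega$ is supported on $\Omega^+$. Hence the mass of $u$ is $|U^*1_\Omega|_1\le C\theta^{1/16}\nu(\Omega^+)$. Choose $\theta$ small enough. ■

### A.3 A Partition

Fix $\theta$ as in Lemma 15. In A.3 and A.4, $m$ denotes any integer in $[1,n]$. Set

$$\nu=m\mu,\quad r(x)=\min\{t\ge0:\nu(B(x,t))\ge\theta\},\quad \bar r=\int r\,d\mu,\quad w(m)=\max_{j\le m}\sqrt j\,W(j).$$

The function $r$ is 1-Lipschitz. For each $x$, with probability at least $1-\theta$, none of $X_1,\dots,X_m$ is closer to $x$ than $r(x)$. Testing $W(m)$ with the distance to the sample gives $\bar r\le2W(m)$.

We select centers as in Mettu and Plaxton (2003). Go through $\mathcal X$ in order of increasing $r$, and keep $x$ if $d(x,y)>2r(x)$ for every $y$ kept earlier. The resulting set $Y$ satisfies $d(\cdot,Y)\le2r$. The Voronoi cell of $y\in Y$ contains $B(y,r(y))$, so it has $\nu$-measure at least $\theta$. Let $P$ be $\mu$-averaging over these cells, and put

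$$\mathcal H=\Big\{Pg:\ g\in\mathrm{Lip},\ \int g\,d\mu=0\Big\}.$$

**Lemma 16** *If $\Theta$ is nonexpansive in $L_2(\mu)$ and $L_\infty$, and $N\ge m$, then*

$$\mathbb E\sup_{h\in\mathcal H}\langle\Theta h,S_N\rangle\le C\sqrt N\,w(m).$$

**Proof** We use three facts about the chaining functionals $\gamma_1,\gamma_2$ (Talagrand, 2021).

- For a class $\mathcal F$, we have $\mathbb E\sup_{f\in\mathcal F}\langle f,S_N\rangle\le C\sqrt N\gamma_2(\mathcal F,L_2(\mu))+C\gamma_1(\mathcal F,L_\infty)$.
- Nonexpansive maps increase these functionals by at most an absolute factor.
- For $T\subset\mathbb R^J$, the quantity $C\,\mathbb E\sup_{t\in T}\sum_j\zeta_jt_j$ dominates $\gamma_2(T,\ell_2)$ if the $\zeta_j$ are i.i.d. standard Gaussian. It dominates $\gamma_1(T,\ell_\infty)$ if they are i.i.d. standard symmetric exponential.

Jensen's inequality and symmetrization give $\mathbb E\sup_{\mathcal H}\sum_{i\le j}\epsilon_ih(X_i)\le2\sqrt j\,w(m)$ for $j\le m$. Write $\zeta_i=\epsilon_i\int_0^\infty1\{|\zeta_i|>t\}dt$, as in the multiplier inequality of van der Vaart and Wellner (1996). For either law of $\zeta_i$ we obtain

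$$\mathbb E\sup_{\mathcal H}\sum_{i\le m}\zeta_ih(X_i)\le2\sqrt m\,w(m)\int_0^\infty\sqrt{\mathbb P(|\zeta_1|>t)}\,dt\le C\sqrt m\,w(m).$$

Let $n_V$ count the sample points in a cell $V$. Since $m\mu(V)\ge\theta$, we have $\mathbb E\sqrt{n_V}\ge c\sqrt{m\mu(V)}$ and $\mathbb P(n_V\ge1)\ge c$. In the Gaussian case, add up the multipliers within each cell. In the exponential case, keep only the first multiplier in each occupied cell. Jensen's inequality and the contraction principle give, respectively,

$$\mathbb E\sup_{\mathcal H}\sum_V\sqrt{\mu(V)}\,\zeta_Vh(V)\le Cw(m),\qquad\mathbb E\sup_{\mathcal H}\sum_V\zeta_Vh(V)\le C\sqrt m\,w(m).$$

The three facts now prove the claim. ■

### A.4 The Lower Bound

Let $k\ge1$ be an integer, $N=n+km$ and $\lambda=\sqrt{N/m}/k$. We apply Lemma 3 twice, first above the scale $r$ and then at that scale.

**Step 1: large scales.** Let $g^*\in\mathrm{Lip}$ have mean zero and maximize $\langle g^*,S_m\rangle$. The fixed function $\rho=d(\cdot,Y)+Pd(\cdot,Y)$ satisfies $g^*\le Pg^*+\rho$ and $\int\rho\,d\mu\le4\bar r$. By Lemma 12, $g=\Pi(Pg^*+\rho)$ satisfies $g\ge g^*$ and $\int g\,d\mu\le4\bar r$. Lemmas 3 and 16, with $\Theta h=\Pi(h+\rho)$, give

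$$W(m)\le4\bar r+G_n(1,k)+C\lambda\,w(m)/\sqrt m .\tag{6}$$

**Step 2: a function that detects $\bar r$.** To limit entropy we use an auxiliary sample, in the spirit of Steinke and Zakynthinou (2020). Let $X'$ be an independent copy of $X$. Choose $\pi$ uniformly among the permutations minimizing $\sum_{i\le n}d(X_i,X'_{\pi(i)})$, and put $Z_i=X'_{\pi(i)}$. By exchangeability, $\pi$ is uniform given $X'$. Hence the $Z_i$ are i.i.d. with law $\mu$, and the triangle inequality gives $\mathbb Ed(X_i,Z_i)\le2W(n)$.

For $R\in2^{\mathbb Z}$, apply Lemma 15 to $\Omega_R=\{R\le r<2R\}$ with $\eta=R/32$. Since $\Omega_R^+\subset\{R/2<r<4R\}$, each point lies in at most three sets $\Omega_R^+$, and

$$\sum_RR\,\nu(\Omega_R)\ge m\bar r/2,\qquad\sum_RR\,\nu(\Omega_R^+)\le4m\bar r .\tag{7}$$

Fix $R$. Put $a_A=|h_A|_2$ and $\tilde h_A=(h_A-a_A)_+$. Both $|\tilde h_A|_1$ and $|\tilde h_A|_2$ are at most $a_A$. With $n_A=\#\{i\le m:Z_i\in A\}$, define

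$$h=\eta\sum_An_A\tilde h_A,\qquad g_R=\min\{\Pi h,\ (\eta-d(\cdot,\Omega_R))_+\}.$$

Each $g_R$ is 1-Lipschitz, takes values in $[0,\eta]$ and vanishes outside $\Omega_R^+$. Thus $g=\frac13\sum_Rg_R$ belongs to $\mathrm{Lip}$.

Suppose $i\le m$ and $Z_i\in\Omega_R$, and let $\tau_i=\sum_{A\ni Z_i}a_A$. The covering property shows that $h$ dominates the Lipschitz function $(\eta(1-\tau_i)-d(\cdot,Z_i))_+$. By Lemma 12, so does $\Pi h$. Therefore $g_R(Z_i)\ge\eta(1-\tau_i)$. Also $\int g_R\,d\nu\le\int h\,d\nu$. Using $\mathbb En_A=\nu(A)\le\varphi(\nu(A))$, we obtain

$$\mathbb E\Big\langle g_R,\sum_{i\le m}\xi_{Z_i}\Big\rangle\ge\eta\Big(\nu(\Omega_R)-2\sum_A\nu(A)a_A\Big)\ge\eta\Big(\nu(\Omega_R)-\frac{\nu(\Omega_R^+)}{16}\Big).$$

Sum over $R$ using (7), and move each $Z_i$ to $X_i$. This gives

$$\mathbb E\langle g,S_m\rangle\ge m\bar r/384-2mW(n).\tag{8}$$

**Step 3: the cost of this function.** Let $t=\nu(A)$ and $s=\sqrt{2\log(1+1/t)}$. For any coupling of $n_A$ with a standard Gaussian $\gamma$,

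$$\mathbb En_A\gamma\le ts+\|n_A\|_2\,\|(\gamma-s)_+\|_2\le ts+\sqrt{t+t^2}\,e^{-s^2/4}\le C\varphi(t).$$

The standard deviation of $\langle\tilde h_A,\Gamma\rangle$ is at most $a_A/\sqrt m$. So (4), subadditivity and Lemma 15 give

$$\mathcal R(g_R,\Gamma)\le\mathcal R(h,\Gamma)\le C\eta\,\nu(\Omega_R^+)/\sqrt m .$$

The same bound holds for the mean of $\mathcal R(g_R,\Gamma)$ computed conditionally on $X'$, since a mixture of conditional couplings is a coupling.

Given $X'$, the function $g_R$ is determined by the indicators $1\{j\in\pi(\{1,\dots,m\})\}$ for those $j$ with $X_j'\in\Omega_R$. Each indicator is Bernoulli with parameter $m/n$. Hence

$$H(g_R\mid X')\le\nu(\Omega_R)\log(en/m)\le2\nu(\Omega_R)\sqrt{N/m}.$$

Apply Lemmas 3 and 13 conditionally on $X'$, which is independent of $S_m$. By (7),

$$\mathbb E\langle g,S_m\rangle\le mG_n(1,k)+C\lambda m\bar r .$$

Combining this with (8) and Lemma 2 yields

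$$\bar r\le CG_n(1,k)+C\lambda\bar r .\tag{9}$$

**Step 4: conclusion.** Take $k=\lceil M\sqrt{n/m}\rceil$, so that $\lambda^2\le M^{-2}+M^{-1}$. For a large absolute constant $M$, inequalities (6) and (9) and homogeneity give

$$\sqrt m\,W(m)\le CG_n(\sqrt m,\sqrt n)+w(m)/2 .$$

Use this for every $j\le m$ in place of $m$ and take the maximum. By monotonicity,

$$w(m)\le CG_n(\sqrt m,\sqrt n)\qquad(1\le m\le n).\tag{10}$$

Now take $m$ from (3), and let $b=\min\{\beta,L\}$. Since $L\ge b\sqrt{n/m}$,

$$G_n(\beta,L)\ge\frac b{\sqrt m}\,G_n(\sqrt m,\sqrt n)\ge c\Lambda .$$

### A.5 The Upper Bound

By definition, $G_n(\beta,L)\le LW(n)$. This settles the case $\beta\ge L$. Inserted into (10) with $n=m$, it also gives $w(m)\le C\sqrt m\,W(m)$, which is the last assertion of the theorem.

Let $\beta<L$. Given $X$, draw the $\tilde X_i$ independently from $\mu$ conditioned on the cell of $X_i$. Then

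$$n\Delta_\ell=-\langle P\ell(X,\cdot),S_n\rangle+\mathbb E[\Sigma\mid X],\qquad\Sigma=\sum_i\big(\ell(X,\tilde X_i)-\ell(X,X_i)\big).\tag{11}$$

Exchanging $X_i$ and $\tilde X_i$ gives $\mathbb E\Sigma\le n\beta\,\mathbb Ed(X_1,\tilde X_1)\le4n\beta\bar r$. With Lemma 16,

$$\mathbb E\Delta_\ell\le C\big(\beta+L\sqrt{m/n}\big)W(m).$$

If $m\ge2$, then $L\sqrt{m/n}\le\sqrt2\,\beta$, as required. If $m=1$, use (11) with a single cell to obtain $\mathbb E\Delta_\ell\le\beta W(1)$. ■

## Appendix B. Proof of Theorem 5

The lower bound follows from Theorem 4 and the losses $\ell(x,z)=Lg(z)$ with $g\in\mathrm{Lip}$. The upper bound uses the following result for bounded sensitivities.

**Lemma 17 (Theorem 1 in Nguyen-Cung and Nguyen, 2026)** *Let $h_i$ be integrable real functions of independent variables $Z_1,\dots,Z_n$, with $\mathbb E[h_i\mid Z_i]=0$ and $\mathbb E[h_i\mid (Z_j)_{j\ne i}]=0$. Suppose that changing $Z_j$, $j\ne i$, changes $h_i$ by at most $\gamma_{ij}$. Then for $p\ge2$,*

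$$\Big\|\sum_ih_i\Big\|_p\le15p\Big(\sum_{i\ne j}\gamma_{ij}^2\Big)^{1/2}.$$

Monotonicity of norms extends this to $p\ge1$ with constant $30p$.

### B.1 Preliminary Estimates

If $f\in\mathrm{Lip}$ is nonnegative with mean $\bar f$, then

$$\Big\|\sum_i\epsilon_if(X_i)\Big\|_p\le2n\sigma_p+\bar f\min\{n,\sqrt{pn}\},\qquad\Big\|\sum_i\epsilon_i(f(X_i)-2\bar f)_+\Big\|_p\le4n\sigma_p .\tag{12}$$

The first bound follows from centering, symmetrization and Khintchine's inequality. For the second, $\phi=(f-2\bar f)_+$ vanishes with probability at least $1/2$, so $\phi(x)\le2\mathbb E|\phi(x)-\phi(X_1')|$. Contraction and Jensen's inequality then bound the norm by $2\|\sum_i(\phi(X_i)-\phi(X_i'))\|_p\le4n\sigma_p$.

Choose $o$ with $\mathbb Ed(X_1,o)\le W(1)$, and take $m$ from (3). If $m\ge2$, the last assertion of Theorem 4 gives

$$LW(1)/\sqrt n\le CL\sqrt{m/n}\,W(m)\le C\Lambda .\tag{13}$$

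Suppose first that $p\beta>L$. We have $n|\Delta_\ell|\le L\sup_{\mathrm{Lip}}\langle g,S_n\rangle$. Apply (1) to this supremum and (12) to $d(\cdot,o)$:

$$\|\Delta_\ell\|_p\le LW(n)+CL\sigma_p+CLW(1)\min\{1,\sqrt{p/n}\}.$$

The first term is at most $p\Lambda$. The last is at most $Cp\Lambda$, directly if $m=1$ and by (13) otherwise. From now on assume $p\beta\le L$.

### B.2 Fluctuations between Cells

We use (11), with the centers $Y$ of A.3 if $m\ge2$ and with $Y=\{o\}$ if $m=1$. In both cases $\bar d=\mathbb Ed(X_1,Y)\le4W(m)$.

The first term of (11) vanishes if $m=1$. Otherwise its absolute value is at most $LF$, where $F=\sup_{\mathcal H}\langle h,S_n\rangle$. Replacing $x_i$ by $x_i'$ changes $F$ by at most $Pd(\cdot,o)(x_i)+Pd(\cdot,o)(x_i')$. Apply (1), remove $P$ by Jensen's inequality, and use (12), Lemma 16 and (13):

$$\frac Ln\|F\|_p\le CL\Big(\sqrt{m/n}\,W(m)+\sigma_p+W(1)\sqrt{p/n}\Big)\le C(p\Lambda+L\sigma_p).$$

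It remains to prove the same bound for $\|\Sigma\|_p/n$.

### B.3 Fluctuations within Cells

A direct use of Lemma 17 would require a second moment of the distances. We avoid this by exposing the most distant points first.

Put $a_i=\max\{4\bar d,\ d(X_i,Y),\ d(\tilde X_i,Y)\}$. Condition on all the $a_i$ and on the cells of all the $X_i$. The pairs $(X_i,\tilde X_i)$ remain independent. Each pair is exchangeable and lies within distance $a_i$ of its center.

Relabel so that $a_1\ge\dots\ge a_n$, and let $t=\#\{i:a_i>4\bar d\}$. Split the indices into the blocks $[2^j,2^{j+1})\cap[1,t]$, $j\ge0$, and a final block $(t,n]$.

For a block $I$, condition also on the pairs in earlier blocks. Let $g_I$ be the conditional mean of the function $\ell(X,\cdot)$. For $i\in I$, let $\ell_i$ be the average of that function over $X_i$ alone, and set

$$h_i=(\ell_i-g_I)(\tilde X_i)-(\ell_i-g_I)(X_i).$$

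We have $\|\ell_i-\ell(X,\cdot)\|_\infty\le2\beta a_i$. By exchangeability, $h_i$ is centered given the other pairs. It is also centered given the $i$-th pair, because $\ell_i$ is independent of that pair and has mean $g_I$. Its sensitivity to the $l$-th pair is at most $4\beta a_l$.

Lemma 17, with zero functions at later indices, bounds the conditional $L_p$ norm of $\sum_{i\in I}h_i$ by

$$Cp\beta\Big(|I|\sum_{l\ge\min I}a_l^2\Big)^{1/2}.$$

For the final block the square root is at most $\sum_ia_i$. For the other blocks, with $a_l=0$ when $l>n$, the square roots add up to at most

$$\sum_{j\ge0}\sum_{l\ge j}2^{(j+l)/2}a_{2^l}\le C\sum_{l\ge0}2^la_{2^l}\le C\sum_ia_i .$$

Now remove the conditioning. Since $\|\sum_ia_i\|_p\le n(6\bar d+2\sigma_p)$ and $p\beta\le L$,

$$\Big\|\Sigma-\sum_I\sum_{i\in I}\big(g_I(\tilde X_i)-g_I(X_i)\big)\Big\|_p\le Cn(p\Lambda+L\sigma_p).\tag{14}$$

We bound the double sum in (14) in two parts.

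*The indices $i\le t$.* Given the cells and the $a_i$, these terms are martingale differences bounded by $2La_i$. A centered variable in $[-b,b]$ is dominated in convex order by $b\epsilon_1$. Backward induction therefore bounds the norm of their sum by $2L\|\sum_i\epsilon_ia_i1\{a_i>4\bar d\}\|_p$. With $\phi=(d(\cdot,Y)-2\bar d)_+$,

$$a_i1\{a_i>4\bar d\}\le2\phi(X_i)+2\phi(\tilde X_i).$$

Contraction and (12) give the bound $CLn\sigma_p$.

*The final block.* Conditionally, these terms are independent, symmetric and bounded by $8L\bar d$. If $m\ge2$, their sum has norm at most $CL\bar d\sqrt{pn}$, which is at most $Cnp\Lambda$ by (13).

If $m=1$, they are at most $n$ i.i.d. copies $\zeta_i$ of $g(X_1')-g(X_1)$, for a fixed $L$-Lipschitz $g$, conditioned on $X_1,X_1'\in B(o,4\bar d)$. That event has probability $q\ge1/2$. The unconditioned difference can be realized as $\zeta_i$ with probability $q$ and as an independent symmetric variable otherwise. Jensen's inequality gives

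$$q\,\Big\|\sum_{i\le n}\zeta_i\Big\|_p\le\Big\|\sum_{i\le n}\big(g(X_i')-g(X_i)\big)\Big\|_p\le2Ln\sigma_p ,$$

and the same bound holds for fewer terms.

Together with (14), these estimates give $\|\Sigma\|_p\le Cn(p\Lambda+L\sigma_p)$, which proves Theorem 5. ■
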